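# Acute Angles Suffice: An Accelerated, Tuning-Free Method That Uses Only Sampled Gradient Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a method for minimizing smooth strongly convex functions that reads only the *directions* of sampled gradients. It uses no gradient norms, function values, directional derivatives or Hessians, and it needs neither the smoothness constant nor the strong convexity constant. The only sampling requirement is that the angle $\theta$ between the sampled and the true gradient satisfies $\mathbb E\cos\theta\ge c>0$. With high probability, the method reaches accuracy $\epsilon$ after
$$O\big(c^{-2}(\sqrt\kappa+(1-c)\kappa)\log(\kappa/c\epsilon)\big)$$
batches, where $\kappa$ is the condition number, up to a factor that is logarithmic in the confidence level and doubly logarithmic in $\kappa/c\epsilon$. This strengthens the convergence theorem of Bahamou and Goldfarb, and it matches the best published rate for oracles that also supply the length of the gradient. For exact directions we obtain the optimal rates on all Hölder-smooth convex classes, without a line search. A multilevel version keeps the $\sqrt\kappa$ rate, up to logarithms, whenever $1-c\le\kappa^{-a}$ for some fixed $a>0$.

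## 1 Introduction

We consider the minimization over $\mathbb R^d$ of an expected or empirical loss
$$F(x)=\mathbb E[f(x;\xi)],$$
whose gradient is too expensive to evaluate. A dynamic sampling method replaces $\nabla F(x_k)$ by a mini-batch gradient $g_k$, and enlarges the batch until an accuracy test holds.

Bahamou and Goldfarb (2019) introduced the *acute-angle test*. In the form used in their proof, it requires $\mathbb E\sin^2\theta_k\le p\nu^2$, where $\theta_k$ is the angle between $g_k$ and $\nabla F(x_k)$. Their main result (Theorem 2) assumes that $F$ is self-concordant, that $mI\preceq\nabla^2F\preceq MI$, that all sampled Hessians lie between $0$ and $MI$, and that $\|\nabla F(x_k)\|\le\gamma$. It states that, with probability at least $(1-p)^{2k}$,
$$F(x_k)-F(x^*)\le\Big(1-\frac{m(1-\nu^2)(1-\varepsilon)}{M(1+\gamma/\sqrt m)}\Big)^k\big(F(x_0)-F(x^*)\big).\tag{1}$$

The test says nothing about the length of $g_k$, so the step length has to come from elsewhere. The algorithm behind (1) takes it from a sampled Hessian that passes a second test, with tolerance $\varepsilon$, and from the exact slope $\rho_k=g_k^T\nabla F(x_k)$. That slope involves the full gradient, which sampling was meant to avoid.

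We show that the directions alone determine good step lengths, and that they also permit acceleration.

## 2 Related work

The norm test of Byrd et al. (2012) and the inner product test of Bollapragada et al. (2018) control the length of the sampled gradient as well as its direction. Step search methods (Cartis and Scheinberg, 2018; Jin et al., 2024) tolerate a fixed failure probability per iteration, but use estimates of function values. Acceleration under norm-type conditions is studied by Vaswani et al. (2019) and Bollapragada and Gupta (2025). Under a pure angle condition, de Klerk et al. (2017) found the worst-case rate of steepest descent with exact line search.

The closest rates concern the relative error model $\|g-\nabla F\|\le\alpha\|\nabla F\|$. Vasin, Tyurin and Gasnikov (2026) prove the bound $O((\sqrt\kappa+\alpha^2\kappa)\log(1/\epsilon))$ for $\alpha\le1/3$. Their Remark 3.1, based on Tyurin et al. (2026), reports
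$$O\Big(\Big(\sqrt{\tfrac{\kappa}{1-\alpha}}+\tfrac{\alpha^2\kappa}{1-\alpha}\Big)\log\tfrac1\epsilon\Big)\quad\text{for all }\alpha<1.\tag{2}$$
These methods use the length of $g$, the constant $m$, and either $M$ or exact function values. Vasin and Gasnikov (2026) show, for the class of methods they consider, that a fixed $\alpha>0$ rules out the rate $\sqrt\kappa$.

Normalized gradient methods (Goffin, 1977; Nesterov, 1984; Hazan et al., 2015) move by directions only, but are not accelerated. The accelerated schemes we know of that can be run on unit gradients rely on low-dimensional searches. They include the conjugate gradient method of Nemirovski and Yudin (1983) and the method of Richtárik and Mahran (2026), which compares function values. Neither an exact search nor a comparison is available here.

Several of our ingredients are borrowed:

- The coupling of two sequences is due to Nesterov (1983); see also Allen-Zhu and Orecchia (2017).
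- Null steps, and the use of a short average of nearby gradients as evidence of stationarity, go back to Wolfe (1975).
- Guessing the condition number and checking the guess follows Nesterov (2013).
- Section 5.2 draws on inexact proximal acceleration (Monteiro and Svaiter, 2013), ball oracles (Carmon et al., 2020) and the cone argument of Bishop and Phelps (1963).

## 3 Our contributions

- We give an accelerated iteration that uses two sampled directions and no line search (Theorem 1). Its main device is an auxiliary step that is *inversely* proportional to an observed inner product. This makes the unknown gradient norm cancel from the analysis.

- We make the method tuning-free (Theorem 2, our main result). Relative to (1), we remove the Hessian test, self-concordance, the bounds on gradients and sampled Hessians, and all of $\rho_k$ except possibly its sign. The success probability is $1-\delta$ at a fixed test tolerance.

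- Whenever (1) guarantees that the gap is halved with probability $1/2$, our bound replaces its factor $\kappa$ by $\sqrt\kappa$, up to logarithms.

- From exact directions we obtain the optimal universal rates for convex functions (Theorem 3). From noisy directions we obtain nearly optimal rates at any polynomially small tolerance (Theorem 4).

## 4 A Direction-Only Accelerated Method

### 4.1 Definitions and notation

Let $x^*$ be the minimizer of $F$, and write
$$\Delta(x)=F(x)-F(x^*),\qquad G(x)=\|\nabla F(x)\|,\qquad n(x)=\nabla F(x)/G(x).$$
A *query* at $x$ draws a new batch and returns a unit vector $u(x)$, for instance the normalized batch gradient. We put
$$\cos\theta=u(x)^Tn(x),\qquad \chi=\|u(x)-n(x)\|,$$
so that $\chi^2=2(1-\cos\theta)$. At $x^*$ the answer is arbitrary, and we use the convention $n(x^*)=u(x^*)$. We write $B(x,R)$ for a closed ball and $\Pi_Q$ for the projection onto $Q$.

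### 4.2 Assumptions

1. **Function regularity:** $F$ is $m$-strongly convex and $\nabla F$ is $M$-Lipschitz. We set $\kappa=M/m$.
2. **Acute on average:** for a given $c\in(0,1]$, every query satisfies $\mathbb E[\cos\theta\mid\text{past}]\ge c$.

We call the oracle *sure* if $\cos\theta\ge c$ at every query. Assumption 2 permits bias, dependence on the past, infinite variance and frequent obtuse angles.

Suppose that the acute-angle test holds and that $g_k$ is oriented by the sign of $\rho_k$. Then $\cos\theta\ge\cos^2\theta$, so Assumption 2 holds with $c=1-p\nu^2$. If the sign is not used and the angle is obtuse with probability at most $p'$, it holds with $c=1-p\nu^2-2p'$ whenever this is positive. Some information on orientation is necessary, because in dimension one every nonzero vector passes the acute-angle test.

A relative error $\alpha<1$ gives a sure oracle with $c=\sqrt{1-\alpha^2}$.

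For a confidence parameter $\ell\ge1$, we put
$$N_*(\ell)=2\cdot10^6\,c^{-2}\big(\ell\sqrt\kappa+(1-c)\kappa\big).$$

### 4.3 Analysis

We describe the method and state the results here. All proofs are in the Appendix.

> **Algorithm 1: Epoch$(x_0,z_0,R,N,\ell)$**
>
> Set $\tau=1/N$, $\ \beta=\sqrt{2(1-c)+\ell/N}$, $\ b=8\beta R$, $\ r=6\tau b/c$ and $K=40N$.
>
> For $k=0,\dots,K-1$:
> 1. Set $y_k=(x_k+\tau z_k)/(1+\tau)$ and query $u_k=u(y_k)$.
> 2. Set $a_k=u_k^T(z_k-y_k)$ and $w_k=\max\{b,-a_k\}$.
> 3. Set $z_{k+1}=\Pi_{B(z_0,R)}\big(z_k-\frac{R^2}{Nw_k}u_k\big)$.
> 4. If $a_k\le b$, *accept* and set $v_k=y_k$. Otherwise *reject* and set $v_k=x_k$.
> 5. Make a new query at $v_k$ and set $x_{k+1}=v_k-r\,u(v_k)$.
>
> Return $x_K$.

A rejection means that $u_k$ separates $z_k$ from $x^*$ by a wide margin, so $z_k$ makes progress. An acceptance lowers $F$ by about $w_kG(y_k)/N$. It also lowers $\|z_k-x^*\|^2$ by an amount proportional to $\Delta(y_k)/(w_kG(y_k))$, less a fixed cost. The product of these two gains does not involve $G(y_k)$, so one of them is large whatever the gradient norm is. The next lemma makes this precise.

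**Lemma 1.** *Let $Q$ be closed and convex, $\bar x\in Q$, $\|z_0-\bar x\|\le R$, $K=40N$, $b\ge8R/\sqrt N$ and $E>0$. For $k<K$, let $u_k$ be a unit vector and $a_k$ a real number, and set*
$$w_k=\max\{b,-a_k\},\qquad z_{k+1}=\Pi_Q\big(z_k-\tfrac{R^2}{Nw_k}u_k\big),\qquad A=\{k:a_k\le b\}.$$
*Suppose there are numbers $G_k>0$ for $k\in A$, and $\xi_k\ge0$ with $\sum_k\xi_k\le0.4\,bK$, such that*
$$u_k^T(z_k-\bar x)\ge\begin{cases}a_k-\xi_k+E/(8G_k),&k\in A,\\ a_k-\xi_k,&k\notin A.\end{cases}$$
*Then $\frac1N\sum_{k\in A}w_kG_k>2E$.*

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, $N\ge N_*(\ell)$ and $\Delta(x)\le mR^2/2$. With probability at least $1-5e^{-\ell}$, the output $x'$ of Epoch$(x,x,R,N,\ell)$ satisfies $\Delta(x')\le mR^2/8$. For a sure oracle this always holds.*

Repeating Lemma 2 and taking a union bound gives our first theorem.

**Theorem 1.** *Under the hypotheses of Lemma 2, run $j$ epochs, each started at the previous output and with $R$ halved. With probability at least $1-5je^{-\ell}$, the point obtained after these $80Nj$ queries satisfies*
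$$\Delta(x)\le4^{-j}\,mR^2/2.$$
*For a sure oracle this always holds, and one may take $\ell=1$.*

With $c=\sqrt{1-\alpha^2}$, this is the rate (2), obtained without the lengths of the gradients. It still needs $\kappa$ and a suitable $R$. Without function values we cannot directly tell whether a guess of these worked, so we need a test.

### 4.4 A stationarity test

Where the gradient is large, its direction is locally almost constant, and sampled directions cannot cancel. Cancellation is therefore evidence that the gradient is small.

> **Algorithm 2: Test$(x_0,D,T)$**
>
> Set $s=cD/(8T)$. For $i=0,\dots,T-1$, query $u_i=u(x_i)$ and set $x_{i+1}=x_i-su_i$.
>
> Pass if $\|\sum_iu_i\|\le cT/2$.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $G(x_0)>MD$, the test passes with probability at most $e^{-c^2T/32}$.*
2. *If $T\ge N_*(\ell)$ and $\Delta(x_0)\le ms^2/2$, the test fails with probability at most $e^{-\ell}$.*

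*For a sure oracle both probabilities are zero.*

### 4.5 The tuning-free method

> **Algorithm 3**
>
> **Input:** $x_0$, a length $D_0>0$, the tolerance $c$, and $\delta\in(0,1/2]$.
>
> Set $x=x_0$, $D=D_0$ and $N=2$. For trials $t=1,2,\dots$:
> 1. Set $\ell_t=\ln(64t^3/\delta)$ and $x'=x$.
> 2. For $j=0,\dots,6\log_2N-1$, set $x'\leftarrow$ Epoch$(x',x',2^{-j}N^3D,N,\ell_t)$.
> 3. Run Test$(x',D/N,\max\{N,\lceil32\ell_t/c^2\rceil\})$.
> 4. If it passes, set $x\leftarrow x'$ and $D\leftarrow D/N$. Otherwise set $N\leftarrow2N$.

### 4.6 Convergence theorem

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\|x_0-x^*\|\le\kappa D_0$. With probability at least $1-\delta$, the following holds simultaneously for all $\epsilon\in(0,1/2]$. The point $x$ kept by Algorithm 3 satisfies*
$$F(x)-F(x^*)\le\epsilon MD_0^2$$
*at all times after*
$$O\left(\frac{\sqrt\kappa\,\ln(\Lambda/\delta)+(1-c)\kappa}{c^2}\;\Lambda\right)\ \text{queries},\qquad\Lambda=\ln\frac{\kappa\ln(4/\delta)}{c\,\epsilon}.$$
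*The implied constant is absolute. For a sure oracle one may take $\ell_t=1$. The guarantee is then deterministic, with $O\big(c^{-2}(\sqrt\kappa+(1-c)\kappa)\ln(2\kappa/c\epsilon)\big)$ queries.*

An overestimate of $D_0$ enters only through a logarithm. If $D_0$ is too small, we may decrease $m$, so the theorem holds with $\kappa$ replaced by $\|x_0-x^*\|/D_0$.

To compare with (1), note that (1) needs $k=\Omega(\kappa)$ iterations to halve the gap. Its probability bound is then at least $1/2$ only if $p=O(1/\kappa)$. With the same test we have $(1-c)\kappa=O(1)$, and Theorem 2 gives the accelerated rate. In fact $p\nu^2=O(\kappa^{-1/2})$ is enough. For fixed $p$, the probability in (1) tends to zero, while Theorem 2 keeps probability $1-\delta$.

Two features of the bound cannot be improved. For $c=1$ and high dimension, $\Omega(\sqrt\kappa\log(1/\epsilon))$ queries are needed as $\epsilon\to0$, even with exact gradients and values (Nemirovski and Yudin, 1983). For $d=\kappa=1$, the problem contains bisection with answers that are correct with probability $(1+c)/2$, which needs $\Omega(c^{-2}\log(1/\epsilon))$ queries (Burnashev and Zigangirov, 1974). The term $(1-c)\kappa$ is not optimal in general, as Theorem 4 shows.

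## 5 Universal and multilevel versions

### 5.1 Convex functions of unknown smoothness

**Theorem 3.** *Let $F$ be convex, with a minimizer in $B(x_0,R)$. Let the directions be exact ($c=1$), and stop if a zero gradient is met. Starting from $x=x_0$, set $x\leftarrow$ Epoch$(x,x_0,R,N,1)$ for $N=1,2,4,\dots$. Suppose that $\|\nabla F(x)-\nabla F(y)\|\le M_q\|x-y\|^q$ for some $q\in(0,1]$. Then at the end of each epoch, after $k$ queries in total,*
$$\Delta(x)=O\big(M_qR^{1+q}\,k^{-(1+3q)/2}\big).$$

The method knows neither $q$ nor $M_q$. This is the optimal first-order rate. The universal method of Nesterov (2015) attains it using full gradients and function values.

### 5.2 Acceleration at larger tolerances

Here we replace the gradient step by a recursive call. Assumption 1 is in force, and in Lemmas 4 and 5 we assume that $\chi\le N^{-1/2}$ at every query.

**Definition 1.** An *$L$-cut routine* maps any point $y$ and radius $R>0$ to a point $\hat y=\mathrm{Cut}(y,R)$ such that $\|\hat y-y\|\le2R$ and
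$$\nabla F(\hat y)^T(y-\hat y)\ge\tfrac R4\,G(\hat y)-LR^2.$$

**Lemma 4.** *Let $Q$ be compact and convex with diameter at most $R$, and let $x_0\in Q$. Let $j\ge1$ be an integer with $\eta:=2\cdot10^4j/\sqrt N\le1$. Using at most $80Nj$ calls to an $L$-cut routine and $40Nj$ further queries, one can find $x$ with $\operatorname{dist}(x,Q)\le\eta R$ and*
$$F(x)-\min_QF\le\max\Big\{4^{-j}\big(F(x_0)-\min_QF\big),\ 3\cdot10^6\,\frac{LR^2}{N^2}\Big\}.$$

**Lemma 5.** *Let $J\ge1$ be an integer with $2^{-J}M\le L/N^2$ and $N\ge10^{16}J^4$. From an $L$-cut routine one can build a $(4\cdot10^8L/N^2)$-cut routine that makes at most $2000NJ^2$ calls and queries in total.*

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, and that $\kappa$ and a bound $D_0\ge\|x_0-x^*\|$ are known. Let $h\ge1$ be an integer with*
$$1-c\le\frac{1}{C\kappa^{1/(2h)}\log_2^4(2\kappa)}.$$
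*For a sure oracle and $\epsilon\in(0,1/2]$, a point with $\|x-x^*\|\le\epsilon D_0$ can be found with at most*
$$S=\sqrt\kappa\,\big(C\log_2(2\kappa)\big)^{6h}\,\lceil\log_2(1/\epsilon)\rceil$$
*queries. In general, $O(S\ln(S/\delta))$ queries suffice with probability at least $1-\delta$.*

If $1-c\le\kappa^{-a}$ for a fixed $a>0$ and $\kappa$ is large, the choice $h=\lceil1/a\rceil$ gives the rate $\sqrt\kappa$ up to logarithmic factors. Theorem 2 needs $a\ge1/2$ for this.

## 6 Practical considerations

An iteration of Algorithm 1 costs two batches and $O(d)$ arithmetic. All the methods are unchanged if each batch gradient is multiplied by an arbitrary positive number. They are also unchanged if $F$ is replaced by $\phi\circ F$ with $\phi'>0$. The guarantees therefore transfer to the nonconvex losses of that form.

Our results have limits. Like the exact test behind (1), Assumption 2 is a hypothesis on the sampling. We do not prove that an empirical test enforces it; Jastrzębski (2026) discusses this gap for the norm test. We count batches and not individual samples. The constants are large and unoptimized, and we report no experiments.

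## 7 Conclusion

Sampled directions that are acute on average suffice for tuning-free convergence with high probability. They give the accelerated rate when the angle is small. We leave open the optimal dependence on $\kappa$ for a direction-only oracle with fixed $c<1$, and whether the factor $\ln(\Lambda/\delta)$ in Theorem 2 can be made additive.

## Appendix: Proofs

**Standard facts.** Under Assumption 1,
$$\tfrac m2\|x-x^*\|^2\le\Delta(x)\le\tfrac M2\|x-x^*\|^2,\qquad 2m\Delta(x)\le G(x)^2\le2M\Delta(x),$$
and
$$F(y)\le F(x)+\nabla F(y)^T(y-x)-\tfrac1{2M}\|\nabla F(y)-\nabla F(x)\|^2.\tag{3}$$
For $x,y\ne x^*$ we also have
$$\|n(x)-n(y)\|\le2M\|x-y\|/G(x).\tag{4}$$

**Tail bounds.** Consider a sequence of queries, with weights $t_k\in[0,1]$ that are determined before query $k$. Let $\zeta_k\in[0,1]$ be determined by query $k$, with conditional mean at most $\mu$. Each of the following holds, for all partial sums at once, with probability at least $1-e^{-\ell}$:
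$$\sum_kt_k(\zeta_k-2\mu)\le\ell,\tag{5}$$
$$\sum_kt_k\big(\tfrac c2-\cos\theta_k\big)\le\frac{5\ell}{c}.\tag{6}$$

For (5), the inequality $e^{t\zeta}\le1+2t\zeta$ shows that the exponential of the sum is a supermartingale. For (6), put $Z=\frac c5t_k(\frac c2-\cos\theta_k)$. Then $|Z|\le0.3$, and conditionally $\mathbb EZ\le-c^2t_k/10$ and $\mathbb EZ^2\le9c^2t_k/100$. Hence $\mathbb Ee^Z\le\mathbb E(1+Z+Z^2)\le1$. Ville's maximal inequality gives both claims.

For a sure oracle, every summand is nonpositive in each application of (5) and (6) below, so these bounds always hold.

### Proof of Lemma 1

Put $\lambda=R^2/N$. Projection is nonexpansive, so
$$\tfrac12\|z_{k+1}-\bar x\|^2\le\tfrac12\|z_k-\bar x\|^2-\frac{\lambda}{w_k}u_k^T(z_k-\bar x)+\frac{\lambda^2}{2b^2}.$$
Summing and dividing by $\lambda$ gives
$$\sum_k\frac{u_k^T(z_k-\bar x)}{w_k}\le\frac N2+\frac K{128}.$$
We have $a_k/w_k\ge1$ for $k\notin A$, and $a_k/w_k\ge-1$ for $k\in A$. The left side is therefore at least
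$$K-2|A|-0.4K+\frac E8\sum_{k\in A}\frac1{w_kG_k}.$$
Suppose that $\sum_{k\in A}w_kG_k\le2EN$. By the Cauchy–Schwarz inequality, the last term is at least $|A|^2/(16N)$. Hence
$$\frac K2\le\frac N2+2|A|-\frac{|A|^2}{16N}\le\frac N2+16N,$$
which contradicts $K=40N$. ∎

### Proof of Lemma 2

Put $E=mR^2/2$ and $\Gamma=2R\sqrt{mM}$. Call iteration $k$ *active* if $\Delta(x_i)\le2E$ for all $i\le k$. We always have $\|z_k-x^*\|\le2R$. In an active iteration, $\|x_k-x^*\|\le\sqrt2R$ and $G(x_k)\le R\sqrt{2mM}$. Since $y_k-x_k=\tau(z_k-y_k)$ and $N\ge8\sqrt\kappa$, it follows that
$$\|y_k-x^*\|\le2R,\qquad\|z_k-y_k\|\le4R,\qquad G(x_k),\,G(y_k)\le\Gamma.$$

*Step 1: one active iteration.* Let $\chi_k$ refer to the query at $y_k$, and $\theta_k'$ to the query at $v_k$. Put $\underline G_k=\min\{G(x_k),G(y_k)\}$. Put $P_k=w_kG(y_k)$ on acceptance, and $P_k=0$ on rejection. We claim that
$$F(v_k)\le F(x_k)-\tau P_k+2\tau b\,G(v_k)+4\tau R\chi_k\underline G_k+8M\tau^2R^2\chi_k^2.\tag{7}$$

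This is trivial on rejection. On acceptance, let $d_k=\|\nabla F(y_k)-\nabla F(x_k)\|$. By (3),
$$F(y_k)\le F(x_k)+\tau G(y_k)(a_k+4R\chi_k)-\frac{d_k^2}{2M}.$$
Now (7) follows from the three inequalities
$$a_k\le2b-w_k,\qquad G(y_k)\le\underline G_k+d_k,\qquad4\tau R\chi_kd_k-\frac{d_k^2}{2M}\le8M\tau^2R^2\chi_k^2.$$

Define
$$X_k=\tau\underline G_k(4R\chi_k-b),\qquad Y_k=rG(v_k)\big(\tfrac c2-\cos\theta_k'\big).$$
Smoothness and the identity $rc/2=3\tau b$ give
$$F(x_{k+1})\le F(v_k)-3\tau b\,G(v_k)+Y_k+\tfrac12Mr^2.\tag{8}$$
Adding (7) and (8), and using $\underline G_k\le G(v_k)$, we obtain
$$F(x_{k+1})\le F(x_k)-\tau P_k+X_k+Y_k+8M\tau^2R^2\chi_k^2+\tfrac12Mr^2.\tag{9}$$

*Step 2: the accumulated error.* All sums in this step run over active iterations. We apply the tail bounds as follows.

- Taking $\zeta_k=\chi_k^2/4$ in (5) gives $\sum\chi_k^2\le4(1-c)K+4\ell\le2\beta^2K$.
- Taking $\zeta_k=\chi_k/2$, $\mu=\beta/2$ and $t_k=\underline G_k/\Gamma$ in (5) gives $\sum X_k\le8\tau R\Gamma\ell$.
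- Taking $t_k=G(v_k)/\Gamma$ in (6) gives $\sum Y_k\le5r\Gamma\ell/c$.

Let $j$ be the first accepted iteration with $\Delta(y_j)\le E/8$, if there is one. The last two bounds also apply to $\sum_{k>j}X_k$ and $\sum_{k\ge j}Y_k$, because the additional indicators are determined before the corresponding queries. All five bounds hold together with probability at least $1-5e^{-\ell}$, and we work on this event.

In both ranges of summation, the error terms of (8) and (9) total at most
$$\Omega:=8\tau R\Gamma\ell+\frac{5r\Gamma\ell}{c}+16M\tau^2R^2\beta^2K+\tfrac12KMr^2.$$
We substitute $R\Gamma=4\sqrt\kappa E$, $MR^2=2\kappa E$ and $r=48\beta R/(cN)$, and use $\beta\le\sqrt3$. This gives
$$\frac\Omega E\le\frac{2000\,\ell\sqrt\kappa+10^5\kappa\beta^2}{c^2N}\le10^{-3}+0.1+\frac{10^5\kappa\ell}{c^2N^2}\le\frac18.$$
By (9) and induction, $\Delta(x_k)\le E+\Omega$ for all $k\le K$. Thus every iteration is active, and $\tau\sum_kP_k\le2E$.

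*Step 3: the index $j$ exists.* Suppose that it does not. Convexity gives $n(y_k)^T(y_k-x^*)\ge0$ for every $k$. For accepted $k$ it gives $n(y_k)^T(y_k-x^*)\ge E/(8G(y_k))$. Moreover,
$$u_k^T(z_k-x^*)\ge a_k+n(y_k)^T(y_k-x^*)-2R\chi_k.$$
By the Cauchy–Schwarz inequality, $\sum_k2R\chi_k\le2\sqrt2\,\beta RK\le0.4\,bK$. Lemma 1 then yields $\tau\sum_kP_k>2E$, which contradicts Step 2.

Finally, we use (8) at iteration $j$ and (9) afterwards. This gives $\Delta(x_K)\le\Delta(y_j)+\Omega\le E/4$. ∎

### Proof of Lemma 3

*Part 1.* All queried points lie within $cD/8$ of $x_0$. If $G(x_0)>MD$, none of them is $x^*$, and (4) gives $\|n(x_i)-n(x_0)\|\le c/4$. Hence
$$\Big\|\sum_iu_i\Big\|\ge\sum_iu_i^Tn(x_0)\ge\sum_i\cos\theta_i-\frac{cT}4.$$
Passing therefore requires $\sum_i\cos\theta_i\le3cT/4$. This is impossible for a sure oracle. In general it has probability at most $e^{-c^2T/32}$, by the Azuma–Hoeffding inequality.

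*Part 2.* Put $W=cTs/4$. We have $\|x_0-x^*\|\le s\le W$ and $s\sum_iu_i=x_0-x_T$. It thus suffices to show that $\|x_T-x^*\|\le W$.

Suppose first that $1-c\ge10^{-3}$, and put $E=mW^2/2$. While $\Delta(x_i)\le E$, we have $G(x_i)\le W\sqrt{mM}$. Apply smoothness to each step, and apply (6) to the steps taken before $\Delta$ first exceeds $E$. Up to and including that time,
$$\frac{\Delta(x_k)}E\le\frac1E\Big(\frac{ms^2}2+\frac{TMs^2}2+\frac{5\ell sW\sqrt{mM}}c\Big)\le\frac{32\kappa+40\ell\sqrt\kappa}{c^2T}<1.$$
So $\Delta$ never exceeds $E$, and $\|x_T-x^*\|\le W$.

Now suppose that $1-c<10^{-3}$. By (5), $\sum\chi_i^2\le4(1-c)T+4\ell\le0.0049\,T$, and so $\sum\chi_i\le0.07\,T$. Convexity gives
$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2+2s\chi_i\|x_i-x^*\|+s^2.$$
Thus $V=\max_i\|x_i-x^*\|$ satisfies $V^2\le0.14\,TsV+(T+1)s^2$. It follows that $V\le0.14\,Ts+s\sqrt{T+1}\le W$. ∎

### Proof of Theorem 2

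Call the state *valid* if $\|x-x^*\|\le\kappa D$. The initial state is valid. We exclude two kinds of bad event.

The first is that trial $t$ passes although $G(x')>MD/N$. By Lemma 3, this has probability at most $e^{-\ell_t}$. If it does not occur, a passing trial leaves $G(x)\le MD$. The new state is then valid, and
$$\Delta(x)\le\kappa MD^2/2.\tag{10}$$

The second is that trial $t$ fails although the state is valid and $N\ge N_*(\ell_t)$. In that situation $N\ge\sqrt\kappa$, so
$$\Delta(x)\le m\kappa^3D^2/2\le m(N^3D)^2/2.$$
Also $\log_2N\le t$. By Theorem 1, $\Delta(x')\le m(D/N^3)^2/2$, except with probability $30te^{-\ell_t}$. The test has length $N$ and step $s=cD/(8N^2)\ge D/N^3$. By Lemma 3 it then passes, except with probability $e^{-\ell_t}$.

The probability that any bad event occurs is at most $\sum_t32te^{-\ell_t}=\sum_t\delta/(2t^2)\le\delta$. Assume from now on that none occurs.

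By (10), the conclusion holds from the first time that $D\le D_0\sqrt{\epsilon/\kappa}$. In the first $t$ trials, $N$ never exceeds $2N_*(\ell_t)$, and there are at most $\log_2N_*(\ell_t)=O(\Lambda+\ln t)$ failures. Each pass at least halves $D$. The number $t^*$ of trials needed therefore satisfies $t^*=O(\Lambda+\ln t^*)$. Hence $t^*=O(\Lambda)$ and $\ell_{t^*}=O(\ln(\Lambda/\delta))$.

Put $\bar N=N_*(\ell_{t^*})$, so that $\ln\bar N=O(\Lambda)$. We count the queries in three groups.

- Each test costs $O(\bar N)$, for a total of $O(\bar N\Lambda)$.
- The epochs of one trial cost $480N\log_2N$. Over the failing trials $N$ doubles, so their total is $O(\bar N\ln\bar N)$.
- Over the passing trials, $\sum\log_2N\le\log_2\sqrt{\kappa/\epsilon}+\log_2(2\bar N)=O(\Lambda)$. Their epochs cost $O(\bar N\Lambda)$.

The total is $O(\bar N\Lambda)$, as claimed. For a sure oracle no bad event can occur, and the same count applies with $\ell_t=1$. ∎

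### Proof of Theorem 3

Consider one epoch, with input $x$ and parameter $N$. Here $\chi_k=0$ and $r=48RN^{-3/2}$. Plain convexity gives (7) without its last two terms. Hölder smoothness gives $F(x_{k+1})\le F(v_k)-rG(v_k)+M_qr^{1+q}$. Since $r\ge2\tau b$,
$$F(x_{k+1})\le F(x_k)-\tau P_k+M_qr^{1+q}.$$
Put
$$\Omega_N=KM_qr^{1+q}=40M_q(48R)^{1+q}N^{-(1+3q)/2},\qquad E=\max\{\Delta(x),8\Omega_N\}.$$
Then $\tau\sum_kP_k\le2E$. We apply Lemma 1 with $\xi_k=0$, as in Step 3 above. It shows that some accepted $y_j$ has $\Delta(y_j)\le E/8$. The output therefore has gap at most $E/4=\max\{\Delta(x)/4,\,2\Omega_N\}$.

The initial gap is at most $M_qR^{1+q}\le\Omega_1$, and $\Omega_{2N}\ge\Omega_N/4$. By induction, the gap after the epoch with parameter $N$ is at most $2\Omega_N$. At most $160N$ queries have been made by then. ∎

### Proof of Lemma 4

Let $\bar x$ minimize $F$ over $Q$, and write $\Delta_Q=F-F(\bar x)$. Set $\tau=1/N$, $b=16R/\sqrt N$, $r=12\tau b$ and $K=40N$.

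We perform $j$ rounds of $K$ iterations. Each round starts from the previous output and from any $z_0\in Q$. In iteration $k$ we set
$$y_k=\frac{x_k+\tau z_k}{1+\tau},\qquad\hat y_k=\mathrm{Cut}(y_k,r),\qquad u_k=u(\hat y_k),\qquad a_k=u_k^T(z_k-y_k),$$
and we update $z_k$ as in Lemma 1. If $a_k\le b$, we accept and set $x_{k+1}=\hat y_k$. Otherwise we set $x_{k+1}=\mathrm{Cut}(x_k,r)$.

An iteration increases the distance to $Q$ by at most $2r$. All points therefore stay within $2rKj\le\eta R\le R$ of $Q$. In particular, $\|z_k-y_k\|$ and $\|\hat y_k-\bar x\|$ are at most $2R$. Replacing $u_k$ by $n(\hat y_k)$ changes its inner product with either of these vectors by at most $b/8$.

On acceptance, convexity and Definition 1 give
$$F(\hat y_k)\le F(x_k)+\tau G(\hat y_k)(a_k+b)-3\tau b\,G(\hat y_k)+Lr^2\le F(x_k)-\tau w_kG(\hat y_k)+Lr^2.$$
On rejection, they give
$$F(x_{k+1})\le F(x_k)-3\tau b\,G(x_{k+1})+Lr^2.$$

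Consider a round that starts at $x_0$. Put $\Omega=KLr^2$ and $E=\max\{\Delta_Q(x_0),8\Omega\}$. We show that some iterate has $\Delta_Q(x_k)\le E/8$. Suppose not. Summing the two inequalities above gives
$$\tau\sum_{k\in A}w_kG(\hat y_k)+3\tau b\sum_{k\notin A}G(x_{k+1})\le2E.\tag{11}$$

Call a rejected iteration *exceptional* if $\Delta_Q(\hat y_k)\le0$. This can happen because $\hat y_k$ may lie outside $Q$. On rejection,
$$\|x_{k+1}-\hat y_k\|\le4r+2\tau R\le3\tau R.$$
In an exceptional iteration, convexity thus gives $G(x_{k+1})\ge E/(24\tau R)$. Such an iteration contributes at least $2E/\sqrt N$ to (11), so there are at most $\sqrt N$ of them.

Since $2r\le b/8$, every iteration satisfies
$$u_k^T(z_k-\bar x)\ge a_k-b/4+n(\hat y_k)^T(\hat y_k-\bar x).$$
The last term is at least $E/(8G(\hat y_k))$ on acceptance, at least $-2R$ in an exceptional iteration, and nonnegative otherwise. Lemma 1 therefore applies, with
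$$\sum_k\xi_k\le bK/4+2R\sqrt N\le0.4\,bK.$$
Its conclusion contradicts (11).

No iteration raises $F$ by more than $Lr^2$. So the round ends with
$$\Delta_Q\le E/8+\Omega\le\max\{\Delta_Q(x_0)/4,\,2\Omega\}.$$
Since $2\Omega\le3\cdot10^6LR^2/N^2$, the lemma follows by induction on the rounds. ∎

### Proof of Lemma 5

Let $(y,R)$ be the input.

*Step 1: large gradients.* Query $u=u(y)$, and then $u'=u(y')$ at $y'=y-Ru$. If $u^Tu'\ge1/2$, then $n(y')^Tu\ge1/4$, and we return $y'$.

Otherwise $\|n(y)-n(y')\|\ge1/2$, and (4) gives $G(y)\le4MR$. The same bound is immediate if $y$ or $y'$ is $x^*$. Hence $F$ varies by at most $24MR^2$ on $B(y,2R)$.

We now use Lemma 4 with $j=8J$, so that $\eta\le0.0016/J$. Put $\mu=3\cdot10^6L/N^2$. Every set $Q$ below lies in $B(y,2R)$ and has a diameter bound $R'\ge2^{-J-2}R$. Since $2^{-J}M\le L/N^2$, we have $4^{-8J}\cdot24MR^2\le\mu R'^2$. Each use of Lemma 4 therefore returns a point within $\eta R'$ of $Q$, with value at most $\min_QF+\mu R'^2$.

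*Step 2: shrinking cones.* Apply Lemma 4 to $B(y,R)$ with $R'=2R$, and call the result $x_0$. For $0\le i\le J$, put
$$v=\frac{y-x_0}R,\qquad R_i=\frac{2^{-i}R}{32},\qquad t_i=1-64\eta(i+1),\qquad B_i=B(v,t_i).$$
Then $\|v\|\le1+2\eta$, $t_J\ge1/2$ and $B_i\subset B(0,2)$.

For $i<J$, obtain $x_{i+1}$ by applying Lemma 4, with $R'=4R_i$, to the convex set
$$Q_i=x_i+\bigcup_{0\le s\le R_i}sB_i.$$
Then $\|x_{i+1}-x_i\|\le3R_i$, so $\|x_i-x_0\|\le3R/16$ for all $i$. In particular, all the sets $Q_i$ and the point $x_J$ lie in $B(y,2R)$.

We prove by induction that
$$F(x_i)\le\min_{x_i+R_iB_i}F+\gamma_iR_i,\qquad\text{where }\gamma_0=128\mu R,\quad\gamma_{i+1}=\gamma_i+32\mu R_i.\tag{12}$$
For $i=0$, this follows from $x_0+R_0B_0\subset B(y,R)$. That inclusion holds because $31(1+2\eta)+t_0\le32$.

For the induction step, choose $s\in[0,R_i]$ such that $x_{i+1}$ is within $8\eta R_{i+1}$ of $x_i+sB_i$. Since $t_{i+1}+8\eta\le t_i$,
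$$x_{i+1}+R_{i+1}B_{i+1}\subset x_i+(s+R_{i+1})B_i.$$
Let $\omega$ be a point of the set on the left. Either $\omega\in Q_i$, or $\omega=x_i+\vartheta(\omega'-x_i)$ with $\omega'\in x_i+R_iB_i$ and $1<\vartheta\le3/2$. In the second case, convexity and (12) give
$$F(\omega)\ge F(\omega')+(\vartheta-1)\big(F(\omega')-F(x_i)\big)\ge F(\omega')-\gamma_iR_{i+1}.$$
In both cases,
$$F(\omega)\ge\min_{Q_i}F-\gamma_iR_{i+1}\ge F(x_{i+1})-16\mu R_i^2-\gamma_iR_{i+1}.$$
This is (12) for $i+1$.

*Step 3: the output.* We return $x_J$. Note that $\gamma_J\le130\mu R$. Apply (12) and smoothness at the point $x_J+R_J(v-t_Jn(x_J))$ to get
$$\nabla F(x_J)^Tv\ge\tfrac12G(x_J)-\gamma_J-2MR_J\ge\tfrac12G(x_J)-131\mu R.$$
Since $y-x_J=Rv+(x_0-x_J)$, we conclude that
$$\nabla F(x_J)^T(y-x_J)\ge\big(\tfrac12-\tfrac3{16}\big)RG(x_J)-131\mu R^2.$$
This is the inequality of Definition 1, with constant $131\mu\le4\cdot10^8L/N^2$. The cost is at most $2+960NJ(J+1)\le2000NJ^2$. ∎

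### Proof of Theorem 4

Put
$$N=\big\lceil C_1\kappa^{1/(2h)}\log_2^4(2\kappa)\big\rceil,\qquad J=\big\lceil\log_2(128\kappa N^2)\big\rceil.$$
Then $J=O(\log C_1+\log2\kappa)$. For a large absolute constant $C_1$, we therefore have
$$N\ge10^{16}J^4\qquad\text{and}\qquad4\cdot10^8/N^2\le(256\kappa)^{-1/h}.$$
Choose $C$ so large that the hypothesis of the theorem implies $72(1-c)\le1/N$.

Suppose first that $\chi\le N^{-1/2}$ at every query, as is the case for a sure oracle. The step $\hat y=y-Ru(y)$ satisfies
$$\nabla F(\hat y)^Tu(y)\ge\tfrac12G(y)-MR\ge\tfrac12G(\hat y)-\tfrac32MR.$$
It is thus a $2M$-cut routine that uses one query.

While $L>m/128$, we have $2^{-J}M\le L/N^2$, so Lemma 5 applies. After at most $h$ applications, we obtain an $L$-cut routine with $L\le m/128$. Enlarging $C$ if necessary, its cost is at most
$$(2000NJ^2)^h\le\sqrt\kappa\,(C\log_2(2\kappa))^{6h}.$$

Now let $\|y-x^*\|\le D$ and $\hat y=\mathrm{Cut}(y,8D)$. Since $\nabla F(\hat y)^T(\hat y-x^*)\ge0$,
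$$2DG(\hat y)-64LD^2\le\nabla F(\hat y)^T(y-\hat y)\le DG(\hat y).$$
Hence $G(\hat y)\le mD/2$ and $\|\hat y-x^*\|\le D/2$. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times proves the first claim.

For a general oracle we use the median device of Nemirovski and Yudin (1983). Put $\sigma=\sqrt{8(1-c)}$. By Markov's inequality, each answer lies within $\sigma$ of $n(x)$ with conditional probability at least $3/4$. We repeat each query $O(\ln(S/\delta))$ times. By the Azuma–Hoeffding inequality, more than half of the answers lie within $\sigma$ of $n(x)$, except with probability $\delta/S$.

Among these answers, select the one around which the smallest ball contains more than half of them. That ball has radius at most $2\sigma$ and contains an answer within $\sigma$ of $n(x)$. The selected answer therefore has $\chi\le3\sigma\le N^{-1/2}$. A union bound over the at most $S$ queries completes the proof. ∎
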